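\documentclass[11pt]{article}
\usepackage[textwidth=468pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\setlist[itemize]{wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathcal{P}(\R)}
\newcommand{\WR}{\mathcal{W}_2(\R)}
\newcommand{\WW}{\mathcal{W}_2(\WR)}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\co}{{}_{*}\phi}

\begin{document}

\title{A Short Proof of the $2$-Wasserstein Barycenter Convexity Criterion for $\phi$-Unimodal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

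\begin{abstract}
A distribution on the real line is quantile $\phi$-unimodal if it has a quantile density that is convex with respect to the quasi-arithmetic mean $M_\phi$. Log-concave and $s$-concave densities fit into this scheme. Zobel and Munk showed that such a family is preserved by arbitrary $2$-Wasserstein barycenters exactly when $M_\phi$ is concave. Their proof averages random quantile densities, which requires random measure theory and a measurable selection of lower semicontinuous versions. We prove the same theorem without ever forming a random quantile density. The key step is that, by Helly's theorem, the family is closed in Wasserstein space for every $\phi$. Preservation under barycenters then reduces to ordinary convexity in $L^2(0,1)$. No smoothness is assumed, atoms are allowed, and the boundary behavior of $\phi$ plays no role. We also give an elementary proof of the correspondence between the conditions on the density and on the quantile density.
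\end{abstract}

\section{Introduction}

A Wasserstein barycenter summarizes a collection of distributions by a single one \cite{AC}, and one would like this summary to retain the shape that the inputs have in common. For a large scale of shape constraints on the real line, Zobel and Munk \cite{ZM} determined exactly when it does. This paper gives a short proof of their theorem.

\subsection{Barycenter convexity in the univariate setting}

Let $\PR$ be the set of distributions on $\R$, and let $\WR$ be the subset with finite second moment, equipped with the $2$-Wasserstein metric $W_2$. We write $\WW$ for the Borel probability measures on $\WR$ with finite second moment. Given a random distribution $\kappa\sim\m\in\WW$, a \emph{$2$-Wasserstein barycenter} ($2$-WB) of $\m$ is a minimizer of $\nu\mapsto\E[W_2^2(\kappa,\nu)]$ over $\WR$.

\begin{definition}[{\cite[Definition 1.1]{ZM}}]
A family $A\subset\PR$ is \emph{$2$-WB convex} if it contains all $2$-WBs of every $\m\in\WW$ that gives mass one to some Borel subset of $A\cap\WR$.
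\end{definition}

We denote by $F_\mu$ the distribution function of $\mu$ and by $Q_\mu:(0,1)\to\R$ its right-continuous quantile function (q.f.). The only fact we take from optimal transport is the identity
\begin{equation}\label{eq:isometry}
W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^2(0,1)},\quad\mu,\nu\in\WR,
\end{equation}
see \cite[Theorem 2.10]{BL}. It identifies $\WR$ with the closed convex cone $\mathcal{Q}$ of those elements of $L^2(0,1)$ that have a non-decreasing version. A \emph{quantile density} of $\mu$ is a measurable $q:(0,1)\to[0,\infty]$ with $Q_\mu(t)-Q_\mu(s)=\int_s^tq$ for all $0<s<t<1$.

\subsection{\texorpdfstring{The criterion for quantile $\phi$-unimodal distributions}{The criterion for quantile phi-unimodal distributions}}

\begin{definition}[{\cite[Definitions 1.6 and 4.2]{ZM}}]
A \emph{generator} is a continuous, strictly increasing $\phi:(0,\infty)\to\R$, extended to $[0,\infty]$ by its possibly infinite limits.
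\begin{enumerate}[a)]
\item Its \emph{quasi-arithmetic mean} is
\[
M_{\phi,w}(a,b)=\phi^{-1}\big(w\phi(a)+(1-w)\phi(b)\big),\quad a,b\in[0,\infty],\ w\in(0,1),
\]
which is left undefined when the sum has the form $\infty-\infty$. We call $M_\phi$ \emph{concave} if every $M_{\phi,w}$ is concave on $(0,\infty)^2$.
\item A function $g:I\to[0,\infty]$ on an interval is \emph{$M_\phi$-convex} if
\begin{equation}\label{eq:Mconvex}
g(wx+(1-w)y)\leq M_{\phi,w}(g(x),g(y)),\quad x,y\in I,\ w\in(0,1),
\end{equation}
with the right-hand side always defined. Reversing the inequality defines \emph{$M_\phi$-concavity}.
\item A distribution is \emph{quantile $\phi$-unimodal} if it has an $M_\phi$-convex quantile density. We write $U_\phi\subset\PR$ for the set of these distributions.
\end{enumerate}
\end{definition}

Two properties are immediate from the formula. First, $M_{\phi,w}$ is finite and continuous on $[0,\infty)^2$, even if $\phi(0)=-\infty$. Second, it lies between $\min$ and $\max$. Hence $M_\phi$-convex functions are \emph{quasi-convex}, i.e., $g(y)\leq\max(g(x),g(z))$ for $x<y<z$, and $M_\phi$-concave functions are quasi-concave.

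\begin{theorem}[{\cite[Theorem 1.7]{ZM}}]\label{thm:main}
Let $\phi$ be any generator. Then $U_\phi$ is $2$-WB convex if and only if $M_\phi$ is concave.
\end{theorem}

Our proof rests on the following fact, which holds whether or not $M_\phi$ is concave.

\begin{theorem}\label{thm:closed}
For every generator $\phi$, the set $U_\phi\cap\WR$ is closed in $\WR$.
\end{theorem}

\subsection{The criterion in terms of densities}

Following \cite{ZM}, define the \emph{co-generator} of $\phi$ on $(0,\infty)$ by
\begin{equation}\label{eq:cogenerator}
\co(y)=K\big(\phi(1/y)\big),\quad\text{where}\quad K(z)=\phi(\tfrac12)-\int_{\phi(2)}^z\phi^{-1}(r)\,\mathrm{d}r,\quad z\in\phi((0,\infty)).
\end{equation}
Since $K$ is continuous and strictly decreasing, $\co$ is a generator. The members of $U_{\co}$ are called \emph{$\phi$-unimodal} \cite[Definition 1.12]{ZM}. Theorem~\ref{thm:main} applied to $\co$ is therefore the second formulation of the criterion \cite[Theorem 1.13]{ZM}: $2$-WBs preserve $\phi$-unimodality exactly when $M_{\co}$ is concave.

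The next two results translate this into a statement about densities. The proof of Theorem~\ref{thm:main} does not depend on them.

\begin{theorem}[{\cite[Theorem 1.11]{ZM}}]\label{thm:density}
An absolutely continuous $\mu\in\PR$ belongs to $U_{\co}$ if and only if its support is an interval on whose interior some density of $\mu$ is $M_\phi$-concave.
\end{theorem}

\begin{corollary}[{\cite[Corollary 1.15]{ZM}}]\label{cor:ac}
The absolutely continuous members of $U_{\co}$ form a $2$-WB convex set if and only if $M_{\co}$ is concave.
\end{corollary}

\begin{example}
The $s$-concave densities correspond to $\phi(x)=\operatorname{sgn}(s)x^s$ for $s\neq0$ and to $\phi=\log$ for $s=0$. Here $(\co)'(y)=y^{-3}\phi'(1/y)$ is a positive multiple of $y^{-s-2}$, so $M_{\co}$ is the power mean of order $-s-1$. By Minkowski's inequality, a power mean is concave exactly when its order is at most $1$. Thus $2$-WBs preserve $s$-concavity of densities exactly for $s\geq-2$, which includes log-concavity.
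\end{example}

\subsection{Prior work}

Matsuda and Wong \cite[Proposition 4.2]{MW} showed that the univariate log-concave distributions form a closed and displacement convex set, i.e., their q.f.s form a closed convex set. According to \cite[Section 1.7]{ZM}, Malamut \cite[Proposition 10.8]{Mal} found the threshold $s\geq-2$ for displacement convexity of smooth $s$-concave densities. The general criterion is due to Zobel and Munk, and theirs is the only earlier proof of it that we know.

It is classical that a closed convex subset of a Hilbert space contains the mean of any integrable random element with values in it. Zobel and Munk themselves point out that closedness upgrades displacement convexity to $2$-WB convexity, and they apply this to log-concavity \cite[Section 6.1]{ZM}. Weak closedness is well known for the unimodal and the log-concave distributions \cite[Theorems 1.1 and 2.10]{DJ}, and limits of $s$-concave densities are studied in \cite{HW}. What we add is Theorem~\ref{thm:closed}, which opens this route for all generators at once.

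For the necessity of concavity, we use test distributions of the same kind as \cite[Section 4.3]{ZM}, where the construction is credited to \cite{Mal}. The derivative identity \eqref{eq:derivative} behind Theorem~\ref{thm:density} also comes from \cite[Section 3.3]{ZM}. Only its justification is different here.

\subsection{Structure of the paper}

Section~\ref{sec:hilbert} treats barycenters on closed convex sets, Section~\ref{sec:closed} proves Theorem~\ref{thm:closed}, and Section~\ref{sec:main} deduces Theorem~\ref{thm:main}. In Section~\ref{sec:discussion}, we compare the argument with the original one and record two further consequences of closedness. Theorem~\ref{thm:density} and Corollary~\ref{cor:ac} are proved in the Appendix.

\section{\texorpdfstring{Closed convex sets are $2$-Wasserstein barycenter convex}{Closed convex sets are 2-Wasserstein barycenter convex}}
\label{sec:hilbert}

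The following lemma is standard (compare \cite[Theorem 3.1]{BK}). We include its proof, writing $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$.

\begin{lemma}\label{lem:hilbert}
Every $\m\in\WW$ has a unique $2$-WB $\mu^*$. With $\kappa\sim\m$, it is determined by
\begin{equation}\label{eq:mean}
\langle Q_{\mu^*},g\rangle=\E\langle Q_\kappa,g\rangle,\quad g\in L^2(0,1).
\end{equation}
If $C\subset L^2(0,1)$ is closed and convex and $Q_\kappa\in C$ almost surely, then $Q_{\mu^*}\in C$.
\end{lemma}

\begin{proof}
By \eqref{eq:isometry}, the map $\mu\mapsto\langle Q_\mu,g\rangle$ is continuous and $\E\|Q_\kappa\|^2<\infty$. So the right-hand side of \eqref{eq:mean} is a bounded linear functional of $g$, and it equals $\langle\bar Q,g\rangle$ for some $\bar Q\in L^2(0,1)$. Taking expectations shows that every closed half-space containing $C$ contains $\bar Q$, and hence $\bar Q\in C$. The choice $C=\mathcal{Q}$ gives $\bar Q=Q_{\mu^*}$ for some $\mu^*\in\WR$. This is the unique $2$-WB, because
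\[
\E\|Q_\kappa-Q_\nu\|^2=\E\|Q_\kappa-\bar Q\|^2+\|\bar Q-Q_\nu\|^2,\quad\nu\in\WR.\qedhere
\]
\end{proof}

\section{\texorpdfstring{Quantile $\phi$-unimodality is preserved under limits}{Quantile phi-unimodality is preserved under limits}}
\label{sec:closed}

Convergence of functions usually says little about their derivatives. For quasi-convex derivatives, however, it gives local bounds on both size and variation.

\begin{lemma}\label{lem:bound}
Let $q$ be a quasi-convex quantile density of $\mu\in\PR$. Then
\begin{equation}\label{eq:bound}
q(t)\leq\frac{Q_\mu(b)-Q_\mu(a)}{\min(t-a,b-t)}<\infty,\quad0<a<t<b<1,
\end{equation}
and the total variation of $q$ on a compact interval $I\subset(0,1)$ is at most $2\sup_Iq$.
\end{lemma}

\begin{proof}
By quasi-convexity, $q$ cannot take values below $q(t)$ on both sides of $t$. So $q\geq q(t)$ on all of $(a,t)$ or on all of $(t,b)$, and integration gives \eqref{eq:bound}. Next, let $t_1<\dots<t_n$ lie in $I$ and let $k$ minimize $q(t_k)$. Quasi-convexity gives $q(t_1)\geq\dots\geq q(t_k)\leq\dots\leq q(t_n)$, so that $\sum_i|q(t_{i+1})-q(t_i)|\leq q(t_1)+q(t_n)$.
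\end{proof}

Recall Helly's selection theorem \cite[Chapter VIII]{Nat}: a sequence of functions on a compact interval with uniformly bounded values and total variations has a subsequence that converges at every point.

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Let $\mu_n\to\mu$ in $\WR$, where $\mu_n$ has the $M_\phi$-convex quantile density $q_n$. By \eqref{eq:isometry}, we may pass to a subsequence such that $Q_{\mu_n}\to Q_\mu$ pointwise on a set $D\subset(0,1)$ of full measure. Apply Lemma~\ref{lem:bound} with $a,b\in D$ close to $0$ and $1$. It shows that, on each compact subinterval of $(0,1)$, the values and total variations of the $q_n$ are bounded uniformly in $n$. By Helly's theorem and a diagonal argument, a further subsequence converges at every point to some $q:(0,1)\to[0,\infty)$.

As $M_{\phi,w}$ is continuous on $[0,\infty)^2$, inequality \eqref{eq:Mconvex} passes from $q_n$ to $q$. Bounded convergence gives $Q_\mu(t)-Q_\mu(s)=\int_s^tq$ for $s<t$ in $D$, and right-continuity extends this to all $s<t$ in $(0,1)$. Thus $q$ is an $M_\phi$-convex quantile density of $\mu$.
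\end{proof}

\section{Main theorem}
\label{sec:main}

It remains to consider averages of two distributions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Abbreviate $M_w=M_{\phi,w}$.
\begin{itemize}
\item[``$\Leftarrow$'':]
The set $C=\{Q_\mu\mid\mu\in U_\phi\cap\WR\}$ is closed in $\mathcal{Q}$ by Theorem~\ref{thm:closed}, and hence in $L^2(0,1)$. By Lemma~\ref{lem:hilbert}, it suffices to show that $C$ is convex. Let $Q_0,Q_1\in C$ have the $M_\phi$-convex quantile densities $q_0,q_1$, which are finite by \eqref{eq:bound}. For $\alpha\in(0,1)$, the q.f.\ $(1-\alpha)Q_0+\alpha Q_1$ has the quantile density $q=(1-\alpha)q_0+\alpha q_1$. The concavity of $M_w$ extends to $[0,\infty)^2$ by continuity, so
\begin{align*}
q(wx+(1-w)y)&\leq(1-\alpha)M_w(q_0(x),q_0(y))+\alpha M_w(q_1(x),q_1(y))\\
&\leq M_w(q(x),q(y))
\end{align*}
for all $x,y,w\in(0,1)$. Hence $(1-\alpha)Q_0+\alpha Q_1\in C$.

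\item[``$\Rightarrow$'':]
For $\theta=(\theta_1,\theta_2)\in(0,\infty)^2$, set
\[
q_\theta(t)=\phi^{-1}\big(t\phi(\theta_1)+(1-t)\phi(\theta_2)\big),\quad t\in[0,1].
\]
This function is positive and continuous, and it satisfies \eqref{eq:Mconvex} with equality. So $t\mapsto\int_0^tq_\theta$ is the q.f.\ of a compactly supported $\mu_\theta\in U_\phi$. For $\theta,\vartheta\in(0,\infty)^2$, the $2$-WB of $\frac12(\delta_{\mu_\theta}+\delta_{\mu_\vartheta})$ has the quantile density $q=\frac12(q_\theta+q_\vartheta)$ by \eqref{eq:mean}. By assumption, $q$ agrees almost everywhere with an $M_\phi$-convex function. For each fixed $w\in(0,1)$, it therefore satisfies \eqref{eq:Mconvex} for almost every $(x,y)$, and by continuity for all $(x,y)\in[0,1]^2$. At $(x,y)=(1,0)$, this reads
\[
\frac{M_w(\theta)+M_w(\vartheta)}{2}=q(w)\leq M_w(q(1),q(0))=M_w\Big(\frac{\theta+\vartheta}{2}\Big).
\]
So $M_w$ is midpoint concave on $(0,\infty)^2$ and, being continuous, concave.\qedhere
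\end{itemize}
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the original proof}

The proof in \cite{ZM} applies Jensen's inequality to the formula $q_{\mu^*}(t)=\E[q_\kappa(t)]$. To make this rigorous, it establishes or invokes
\begin{enumerate}[a)]
\item the measurability of the maps between distributions, q.f.s and their Stieltjes measures (Appendix A there),
\item the absolute continuity of the intensity of an absolutely continuous random measure, and jointly measurable Radon--Nikodym derivatives (Section 2 and Appendix B.2),
\item a measurable passage to lower semicontinuous versions of these derivatives (Section 4.1 and Appendix B.6), and
\item a Jensen inequality for extended-valued random vectors, with a separate analysis of generators that are infinite at $0$ (Sections 4.2--4.3 and Appendix B.7).
\end{enumerate}
All four are replaced here by Lemmas~\ref{lem:hilbert} and~\ref{lem:bound} and Helly's theorem. We only integrate continuous functions on $\WR$ against $\m$, so no question of measurability arises. In the converse direction, all weights $w$ are treated at once, which removes the appeal to a theorem reducing concavity of $M_\phi$ to $w=\frac12$. We do not reprove the formula for $q_{\mu^*}$ \cite[Theorem 1.2]{ZM}. It holds without any shape constraint and is of separate interest.

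\subsection{Further consequences of closedness}

Suppose that $M_\phi$ is concave, so that the set $C$ from Section~\ref{sec:main} is nonempty, closed and convex. Then every $\nu\in\WR$ has a unique nearest point $\hat\nu$ in $U_\phi\cap\WR$. The $W_2$-projection estimator of \cite{MW} is thus well defined for $U_\phi$ itself, and the additional closedness hypothesis in \cite[Section 1.9]{ZM} holds automatically for this family.

Moreover, the projection satisfies
\[
W_2^2(\mu,\hat\nu)\leq W_2^2(\mu,\nu)-W_2^2(\nu,\hat\nu),\quad\mu\in U_\phi\cap\WR.
\]
If $\nu\notin U_\phi$, then $\hat\nu$ is strictly closer than $\nu$ to each such $\mu$. Consequently, if $\kappa\in U_\phi$ almost surely and $\E[W_2^r(\kappa,\delta_0)]<\infty$ for some $r>0$, then every minimizer of $\nu\mapsto\E[W_2^r(\kappa,\nu)]$ lies in $U_\phi$. The case $r=1$ covers medians with respect to $W_2$.

\appendix
\section*{Appendix}

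\section{Proofs of the statements on densities}

\subsection{Proof of Theorem~\ref{thm:density}}

We use one-sided derivatives, which exist everywhere, in place of the almost-everywhere chain rules in \cite[Appendix B.1]{ZM}. Recall that a continuous real function on an open interval is convex if and only if it has a finite right derivative at every point and this derivative is non-decreasing.

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Write $\psi=\co$, $F=F_\mu$, $Q=Q_\mu$, and let $J$ be the interior of the support of $\mu$.

\emph{Step 1: Regularity under either condition.}
Suppose first that the support is an interval and that the density $f$ is $M_\phi$-concave on $J$. By quasi-concavity, a zero of $f$ in $J$ would make $f$ vanish on one whole side of it, which is impossible inside the support. Also, $\{f=\infty\}$ is an interval of measure zero, so it has at most one point. The function $u=\phi\circ f>-\infty$ satisfies the concavity inequality. If it were $+\infty$ at one point, it would be $+\infty$ on an interval, and so would $f$. Hence $u$ is real-valued and concave, $f:J\to(0,\infty]$ is continuous, and $F:J\to(0,1)$ is a homeomorphism with inverse $Q$.

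Suppose instead that $\mu$ has an $M_\psi$-convex quantile density $q$. It is finite by \eqref{eq:bound}. The interval $\{q=0\}$ has at most one point, because $\mu$ has no atom. If $v=\psi\circ q<\infty$ were $-\infty$ at one point, it would be $-\infty$ on an interval, and $q$ would vanish there. Hence $v$ is real-valued and convex, $q$ is continuous, and $Q$ is continuous and strictly increasing. So the support is an interval, and $Q:(0,1)\to J$ is a homeomorphism with inverse $F$.

In either case, define the missing one of $f$ and $q$ by $q\circ F=1/f$ on $J$, and put $u=\phi\circ f$ and $v=\psi\circ q$. Then $f:J\to(0,\infty]$ is continuous and is infinite at no more than one point $m$. Away from $m$ and $F(m)$, the inverse function rule gives $F'=f$ and $Q'=q$. Since $F$ and $Q$ are continuous across these points, $f$ is a density and $q$ is a quantile density of $\mu$. It remains to show that $u$ is real-valued and concave if and only if $v$ is real-valued and convex.

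\emph{Step 2: Where the density is finite.}
Let $J'$ be a component of $\{x\in J\mid f(x)<\infty\}$. By \eqref{eq:cogenerator}, we have $v\circ F=K\circ u$ on $J'$. Both $K$ and $F|_{J'}$ are $C^1$ diffeomorphisms onto their images, with $K'(u(x))=-f(x)$ and $F'(x)=f(x)>0$. By the chain rule, $u$ has a finite right derivative at $x\in J'$ if and only if $v$ has one at $F(x)$, and then
\begin{equation}\label{eq:derivative}
v'_+(F(x))=-u'_+(x).
\end{equation}
So $u$ is concave on $J'$ if and only if $v$ is convex on $F(J')$. If $f$ is finite everywhere, we are done.

\emph{Step 3: A point with $f(m)=\infty$.}
The functions $-u$ and $v$ are continuous with values in $[-\infty,\infty)$ and attain their minima at $m$ and $F(m)$, respectively. Suppose that such a function is real-valued and convex on each side of its minimizer. Then it is finite at the minimizer, because a real convex function has an affine minorant. It is non-increasing to the left of the minimizer and non-decreasing to the right, so the two pieces join to a convex function. Thus each of the two global conditions is equivalent to its restriction to the two sides, and Step 2 completes the proof.
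\end{proof}

\subsection{Proof of Corollary~\ref{cor:ac}}

\begin{proof}[Proof of Corollary~\ref{cor:ac}]
The second case of Step 1 above produced a density using only that $\mu$ has no atom. So every atomless member of $U_{\co}$ is absolutely continuous.
\begin{itemize}
\item[``$\Leftarrow$'':]
Let $\kappa\sim\m\in\WW$ be almost surely an absolutely continuous member of $U_{\co}$. By Theorem~\ref{thm:main}, the $2$-WB $\mu^*$ lies in $U_{\co}$. For $0<t-h<t+h<1$, put $g=\mathbf{1}_{(t,t+h)}-\mathbf{1}_{(t-h,t)}$. As $Q_\kappa$ is almost surely strictly increasing, \eqref{eq:mean} gives $\langle Q_{\mu^*},g\rangle>0$. So $Q_{\mu^*}$ is constant on no open interval, i.e., $\mu^*$ has no atom.
\item[``$\Rightarrow$'':]
The distributions $\mu_\theta$ from Section~\ref{sec:main}, built with the generator $\co$, have strictly increasing q.f.s and are therefore absolutely continuous. The argument given there applies unchanged.\qedhere
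\end{itemize}
\end{proof}

\begin{thebibliography}{9}

\bibitem{AC}
M.~Agueh and G.~Carlier.
Barycenters in the Wasserstein space.
\emph{SIAM J. Math. Anal.}, 43(2):904--924, 2011.

\bibitem{BK}
J.~Bigot and T.~Klein.
Characterization of barycenters in the Wasserstein space by averaging optimal transport maps.
\emph{ESAIM Probab. Stat.}, 22:35--57, 2018. arXiv:1212.2562.

\bibitem{BL}
S.~Bobkov and M.~Ledoux.
One-dimensional empirical measures, order statistics, and Kantorovich transport distances.
\emph{Mem. Amer. Math. Soc.}, 261(1259), 2019.

\bibitem{DJ}
S.~Dharmadhikari and K.~Joag-Dev.
\emph{Unimodality, Convexity, and Applications}.
Academic Press, 1988.

\bibitem{HW}
Q.~Han and J.~A.~Wellner.
Approximation and estimation of $s$-concave densities via R\'enyi divergences.
\emph{Ann. Statist.}, 44(3):1332--1359, 2016. arXiv:1505.00379.

\bibitem{Mal}
H.~Malamut.
Work on entropic optimal transport, 2025. Reference 44 of \cite{ZM}, cited here as reported there.

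\bibitem{MW}
T.~Matsuda and T.-K.~L.~Wong.
Shape-constrained density estimation with Wasserstein projection.
arXiv:2603.08939, 2026.

\bibitem{Nat}
I.~P.~Natanson.
\emph{Theory of Functions of a Real Variable}, Vol.~I.
Ungar, 1955.

\bibitem{ZM}
M.~Zobel and A.~Munk.
Structure preservation of $2$-Wasserstein barycenters on the real line with applications to log-concave distributions.
arXiv:2611.30633, 2026.

\end{thebibliography}

\end{document}
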